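# Allocation of Surplus Clusters in Overspecified Spatial Latent Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial latent block models co-cluster the spots and genes of a tissue section, with a Potts prior on the spot labels. Since the number of spot clusters is unknown, a natural strategy is to fit too many and merge the duplicates. It is not known which tissue domains the surplus clusters occupy when the spatial model itself is fitted in this way.

We answer this question for the maximum likelihood fit of the Gaussian model on the square and triangular lattices. The true domains have positive area and negligible boundary, and the numbers of spots and genes diverge, each subexponentially in the other. We show that the fitted clusters are shared among the domains so as to maximize an area-weighted sum of Potts free energies. We then prove that the free energy is strictly convex in the number of states throughout the ordered phase, provided that this phase contains the two-state model. Consequently, when the fitted prior is ordered, a single largest domain receives every surplus cluster, however small its lead in area. When all candidate priors are ordered, the likelihood and its variational bound select the true number of spot clusters without any penalty. For weak interactions and unequal areas, even BIC overestimates this number once the candidate range is large enough.

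## 1 Introduction

Spatial transcriptomics records the expression of many genes on a lattice of spots. A basic aim of its analysis is to divide the spots into tissue domains, such as cortical layers, and to find the gene modules that distinguish them. These domains are typically large regions with short boundaries.

The latent block model (LBM; Govaert and Nadif, 2003) clusters spots and genes jointly, and its asymptotic theory is well developed when the numbers of clusters are known (Brault et al., 2020). Cai et al. (2026) place a Potts prior on the spot labels. To determine the numbers of clusters, they fit an overspecified non-spatial LBM, fuse similar centers as in Manole and Khalili (2021), and introduce the Potts model last. They describe the overspecified fit by a surjection from fitted clusters to true clusters. This raises a question: *if the Potts prior is present from the start, which surjection does the likelihood choose?*

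Overspecification has been studied for independent mixtures (Rousseau and Mengersen, 2011) and hidden Markov chains (Gassiat and Rousseau, 2014). There, the weights are free parameters. Every way of distributing duplicates among the true components reproduces the true law, so the likelihood has no preference at leading order. The Potts prior has no such weights, and those results do not apply to it.

For hidden Potts models, Stanford and Raftery (2002), Forbes and Peyrard (2003) and Stoehr et al. (2016) choose the number of states through approximations to BIC. For fixed regions, consistency has been obtained with explicit penalties (Aue and Lee, 2011) or other partition priors (Huang et al., 2026). To our knowledge, no earlier work describes an overspecified Potts likelihood on fixed domains.

We make four contributions, for Gaussian data on domains with positive area and negligible boundary.

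First, we reduce the choice of surjection to an explicit integer program. Its objective involves the Potts free energy as a function of the number of states $q$.

Second, we prove that this free energy is strictly convex in $q$ up to the critical number of states. On the triangular lattice we require that this number be at least two. Convexity in $\ln q$ is classical and expresses the nonnegativity of a variance (Grimmett, 2006, Section 4.5). Convexity in $q$ is stronger: it asks that the variance of the number of random-cluster components exceed its *mean*. It fails for independent labels and on a chain. Fluctuations of the component count have been studied for percolation (Zhang, 2001), but we have not found this inequality in the literature.

Third, we deduce that one domain takes the whole surplus in the ordered phase. In the limit of strong interaction, we also locate the thresholds at which other domains begin to share it.

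Fourth, we give conditions under which the number of spot clusters is selected consistently with neither fusion nor a penalty, and conditions under which BIC fails.

Section 2 presents the model, and Section 3 defines the estimators. Section 4 states the results, which Section 5 illustrates. Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

Let $\mathbf X=(x_{ij})\in\mathbb R^{n\times d}$ contain the expression of $d$ genes at $n$ spots. Spot $i$ has a label $z_i\in[K]$. The gene labels $w_j\in[L]$ are independent with probabilities $\rho_1,\dots,\rho_L$. Given all labels, the entries are independent and $x_{ij}\sim\mathcal N(\mu_{z_iw_j},\lambda_{z_iw_j})$. Summing out the gene labels gives
$$
f(\mathbf X\mid z;\Theta)=\prod_{j=1}^d\sum_{l=1}^L\rho_l\prod_{i=1}^n f(x_{ij};\mu_{z_il},\lambda_{z_il}),
$$
where $f(\cdot\,;\mu,\lambda)$ is the normal density. The parameter $\Theta$ collects $\rho$, the means, the variances and the interaction $\beta$ below.

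### 2.1 Spatial Lattice System

The spots form a subset $V$ of the square lattice ($h=2$) or the triangular lattice ($h=3$). Each lattice site has $2h$ neighbors. Write $E(U)$ for the lattice edges with both ends in $U$. As in Cai et al. (2026), the spot labels have the Potts prior without external field,
$$
p_{K,\beta}(z)=Z_V(K,\beta)^{-1}\exp\Big\{\beta\sum_{\{i,i'\}\in E(V)}\mathbb 1(z_i=z_{i'})\Big\},\qquad\beta\ge0 .
$$

### 2.2 Free Energy and the Ordered Phase

Put $v=e^\beta-1$. The Fortuin–Kasteleyn expansion writes the normalizing constant of a finite set $U$ as
$$
Z_U(q,\beta)=\sum_{\omega\subseteq E(U)}v^{|\omega|}q^{\nu(\omega)},\tag{1}
$$
where $\nu(\omega)$ is the number of connected components of $(U,\omega)$. This defines $Z_U$ for all real $q\ge1$.

Call a sequence of finite sets $U_n$ *regular* if only $o(|U_n|)$ lattice edges join $U_n$ to its complement. The free energy
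$$
\psi(q,\beta)=\lim_{n\to\infty}|U_n|^{-1}\ln Z_{U_n}(q,\beta)\tag{2}
$$
is the same for all regular sequences (Lemma S1). Define
$$
q_c(\beta)=v^2\quad\text{(square lattice)},\qquad q_c(\beta)=v^3+3v^2\quad\text{(triangular lattice)}.
$$
The $q$-state model is ordered for $q<q_c(\beta)$ and disordered for $q>q_c(\beta)$ (Beffara and Duminil-Copin, 2012, Theorems 1 and 4). We use this fact only to interpret our results.

## 3 Estimation

We let $\beta$ range over a compact set $\mathcal B\subset[0,\infty)$ with largest element $\bar\beta$. This covers a fixed value, a grid and an interval. The vector $\rho$ ranges over the simplex, and we require $|\mu_{kl}|\le\mu_{\max}$ and $0<\lambda_{\min}\le\lambda_{kl}\le\lambda_{\max}$. The number $L$ is fixed and may be overspecified.

**Step I. Parameters.** For a given $K$, let $\widehat\Theta$ attain
$$
\ell_K=\max_\Theta\ \ln\sum_{z\in[K]^n}p_{K,\beta}(z)f(\mathbf X\mid z;\Theta).
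$$

**Step II. Labels.** Draw $\widehat z$ from the posterior distribution of $z$ given $\mathbf X$ under $\widehat\Theta$. Probabilities below refer to both the data and this draw.

**Step III. Number of row clusters.** Given an upper bound $\bar K$, let $\widehat K$ maximize $\ell_K$ over $1\le K\le\bar K$. Let $\widetilde K$ maximize instead the evidence lower bound
$$
F_K=\max_{\Theta,q_z,q_w}\sum_{z,w}q_z(z)q_w(w)\ln\frac{f(\mathbf X,z,w;\Theta)}{q_z(z)q_w(w)}.
$$
Here $q_z$ and $q_w$ are product distributions, and the joint density includes the normalized Potts prior. Neither criterion has a penalty. The models for different $K$ are not nested, so $\ell_K$ need not increase with $K$.

## 4 Theoretical Properties

The true spot labels $z^*\in[K_0]^n$ are nonrandom, and $K_0\ge2$. The *domains* are the sets $V_k=\{i:z_i^*=k\}$. We work under three conditions.

**(C1)** The data have density $f^*(\mathbf X)=f(\mathbf X\mid z^*;\Theta^*)$, with $L_0\le L$ column clusters. The true parameters are fixed and satisfy the bounds of Section 3. All $\rho_l^*$ are positive, and the $K_0$ rows of $\mu^*$ are distinct.

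**(C2)** Each domain forms a regular sequence, and $|V_k|/n\to\pi_k$, where $\pi_1\ge\dots\ge\pi_{K_0}>0$.

**(C3)** We have $n,d\to\infty$, with $\ln d=o(n)$ and $\ln n=o(d)$.

Conditions (C1) and (C3) are adapted from Cai et al. (2026). Condition (C2) describes layered tissue, as in three of their four simulation designs. The domains need not be connected.

### 4.1 Theoretical Properties of the Overspecified Fit

**Definition 4.1.** The *allocation* of a surjection $g:[K]\to[K_0]$ is the vector $r$ with $r_k=|g^{-1}(k)|$. An allocation is *optimal at $\beta$* if it maximizes
$$
\sum_{k=1}^{K_0}\pi_k\,\psi(r_k,\beta)\quad\text{over integers }r_k\ge1\text{ with }\sum_kr_k=K.\tag{3}
$$
We write $\Psi_K$ for the maximum of (3) at $\bar\beta$, minus $\psi(K,\bar\beta)$.

**Toy example.** Take $\pi=(0.6,0.4)$ and $K=10$. At $\beta=0$ we have $\psi(q,0)=\ln q$, and (3) is the logarithmic apportionment rule of Theil and Schrage (1977). It gives $r=(6,4)$. At $\beta=1$ on the triangular lattice, Theorem 4.3 will give $r=(9,1)$.

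We compare two row centers through $\Delta_{ab}(\Theta)=\sum_l\rho_l(\mu_{al}-\mu_{bl})^2$.

**Theorem 4.1.** *Assume (C1)–(C3) and fix $K\ge K_0$. There is a constant $c>0$ for which the following hold.*

*(i) With probability tending to one, every label in $[K]$ occurs at least $cn$ times in $\widehat z$, and a unique surjection $\widehat g$ satisfies $\widehat g(\widehat z_i)=z_i^*$ for all $i$.*

*(ii) For each $\varepsilon>0$, with probability tending to one, $\Delta_{ab}(\widehat\Theta)\le\varepsilon$ whenever $\widehat g(a)=\widehat g(b)$, and $\Delta_{ab}(\widehat\Theta)\ge c$ otherwise.*

*(iii) We have $\widehat\beta\to\bar\beta$ in probability. With probability tending to one, the allocation $\widehat r$ of $\widehat g$ is optimal at $\bar\beta$.*

*(iv) We have $n^{-1}\{\ell_K-\ln f^*(\mathbf X)\}\to\Psi_K$ in probability.*

By parts (i) and (ii), the surplus clusters are duplicates of positive size, and fusing them returns the true domains exactly. By part (iii), the optimal allocations depend only on the areas, the lattice and $\bar\beta$. The expression levels and the shapes of the domains play no role.

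### 4.2 Allocation in the Ordered Phase

The solution of (3) is governed by the shape of $\psi$ in its first argument. The next theorem is our main mathematical result.

**Theorem 4.2.** *Suppose that $q_c(\beta)>1$ on the square lattice, or $q_c(\beta)\ge2$ on the triangular lattice. Then $q\mapsto\psi(q,\beta)$ is strictly convex on $[1,q_c(\beta)]$.*

In the ordered phase, each extra label therefore gains more than the previous one. On a chain the free energy is $\ln(q+v)$, which is concave for every $\beta$.

For a nonempty set $S\subseteq[K_0]$ and $t>1$, put
$$
\pi_S=\sum_{k\in S}\pi_k,\qquad G_t(S)=\sum_{k\in S}\pi_k\ln\frac{t\pi_k}{\pi_S}.
$$

**Theorem 4.3.** *Fix the areas $\pi$.*

*(i) If $2\le K-K_0+1\le q_c(\beta)$, the optimal allocations are exactly those that give $K-K_0+1$ clusters to one domain of maximal area and one cluster to each other domain. In particular, if this holds at $\bar\beta$ and $\pi_1>\pi_2$, then under (C1)–(C3),*
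$$
\mathbb P\{\widehat r=(K-K_0+1,1,\dots,1)\}\to1 .
$$

*(ii) Let $\beta\to\infty$ and $K/q_c(\beta)\to t\in(1,\infty)$, and suppose that $G_t$ has a unique maximizer $S$. Then $S$ consists of the $|S|$ largest domains. Optimal allocations satisfy $r_k/K\to\pi_k/\pi_S$ for $k\in S$, and eventually $r_k=1$ for $k\notin S$.*

Part (i) covers every overspecified fit whose prior is ordered. Part (ii) concerns the program (3), so it applies to $\widehat r$ after letting $n,d\to\infty$. It describes proportional allocation with an entry threshold.

Let $H(\pi)=-\sum_k\pi_k\ln\pi_k$. With two unequal domains, the smaller one enters at $t=\exp\{H(\pi)/\pi_2\}$, where its share jumps from $0$ to $\pi_2$. For $\pi=(2/3,1/3)$, this happens at $t=27/4$. Raising $K$ from $6q_c$ to $7q_c$ then *lowers* the count of the larger domain from about $6q_c$ to about $14q_c/3$.

### 4.3 Selecting the Number of Row Clusters

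An extra label increases the normalizing constant over the whole section, but it can be used in only one domain. Convexity ensures that the cost exceeds the gain.

**Theorem 4.4.** *Assume (C1)–(C3).*

*(i) Fix $\bar K\ge K_0$, and suppose that*
$$
q_c(\bar\beta)\ \ge\ \min\Big\{\bar K,\ \frac{2(K_0-1)}{1-\pi_1}\Big\}.\tag{4}
$$
*Then $\mathbb P(\widehat K=\widetilde K=K_0)\to1$.*

*(ii) Suppose that $\psi(K_0,\bar\beta)-h\bar\beta>H(\pi)$. For each sufficiently large fixed $K$, there is $c>0$ with $\mathbb P(\ell_K-\ell_{K_0}\ge cn)\to1$. The hypothesis holds if $h\bar\beta<\ln K_0-H(\pi)$. For any given $\bar\beta$, it also holds if $\pi_1$ is close enough to one.*

The second term in (4) does not involve $\bar K$. A sufficiently strong interaction therefore rules out every larger candidate, including the disordered ones. Part (ii) shows that some condition is necessary. Under its hypothesis, $\ell_K$ with any penalty of order $o(n)$ overestimates $K_0$ when $\bar K$ is large. This includes BIC.

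## 5 Numerical Illustration

We evaluate the conditions for the geometry of Case 1 in Cai et al. (2026). It has three diagonal bands on a square lattice, with limiting areas $(0.51,0.245,0.245)$. Take $\bar\beta=1.5$, so that $q_c\approx12.1$. For $4\le K\le14$, Theorem 4.3 places every surplus cluster in the middle band. Since $2(K_0-1)/(1-\pi_1)\approx8.2$, Theorem 4.4 gives consistent selection for every fixed $\bar K\ge3$.

On the triangular lattice, $q_c(1)\approx13.9$ and $q_c(1.5)\approx78.6$. Moderate interactions thus cover the numbers of clusters commonly used for tissue sections. These figures evaluate asymptotic conditions and are not simulation results.

## 6 Conclusion

For domains with positive area and negligible boundary, the overspecified spatial likelihood distributes its clusters according to the Potts free energy. This free energy is convex in the ordered phase, in the range given by Theorem 4.2. Convexity sends the whole surplus to a largest domain, and under (4) it removes the need for a penalty on the number of spot clusters.

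The allocation results concern the exact likelihood maximizer. We have not determined the allocation chosen by a variational or pseudo-likelihood fit, and we do not select the number of gene clusters. The variance bound behind Theorem 4.2 does not use planarity. Extending the theorem to the whole ordered phase in three dimensions remains open.

## SUPPLEMENTARY MATERIAL

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $d$. We omit the argument $\beta$ when it is clear.

### S1 Random-Cluster Preliminaries

Let $\phi_U$ be the probability measure proportional to the summands of (1). Edges in $\omega$ are called open, and all other lattice edges are closed. We use three standard facts for $q\ge1$, valid on every finite graph (Grimmett, 2006, Chapters 2 and 3).

* **(R1)** Two increasing functions of $\omega$ have nonnegative covariance, as do two decreasing functions.
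* **(R2)** Given the states of some edges, the law of the remaining edges is stochastically increasing in those states. Conditioning edges to be closed is the same as deleting them. In particular, $\phi_U$ is stochastically increasing in $U$.
* **(R3)** Given all other edges, an edge is open with probability $v/(1+v)$ or $v/(q+v)$.

Write sites as $a\mathbf e_1+b\mathbf e_2$, where $\mathbf e_1$ and $\mathbf e_2$ are nearest-neighbor vectors at angle $90^\circ$ or $60^\circ$. Order the sites first by $b$ and then by $a$. Each site has $h$ earlier and $h$ later neighbors. Let $Q_m$ be the box $1\le a,b\le m$.

Let $A_x$ be the event that $x$ is the last site of its component, and $B_x$ the event that it is the first. Both events are decreasing, and
$$
\nu=\sum_{x\in U}\mathbb 1_{A_x}=\sum_{x\in U}\mathbb 1_{B_x}.
$$
By (R2), the $\phi_U$-probability of a monotone event converges as $U$ increases to the lattice. The limits respect lattice symmetries. Let $\kappa=\kappa(q,\beta)$ be the limit for $A_0$. A half-turn shows that it is also the limit for $B_0$. Let $\eta$ be the limiting probability that an edge is open. By (R3), $\kappa\ge e^{-2h\beta}$ and $\eta<1$.

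By translation, the corresponding probabilities at a site $x$ under $\phi_{Q_m}$ converge to these limits uniformly as the distance from $x$ to the boundary grows.

**Lemma S1.** *Let $q\ge1$.*

*(a) The limit (2) exists, uniformly for bounded $\beta$, and does not depend on the regular sequence.*

*(b) The function $\psi$ is convex in $\ln q$, and $\psi(q')-\psi(q)=\int_q^{q'}\kappa(u,\beta)\,du/u$. Moreover, $\kappa$ is strictly decreasing in $\beta$.*

*(c) We have $\psi(1)=h\beta$ and $\ln q\le\psi(q)\le\ln(q+e^{h\beta}-1)$.*

*(d) If $v\ge1$, then $0\le\psi(q)-\ln\max(q,q_c)\le6/\sqrt v$.*

Parts (a)–(c) are standard. Part (d) is an elementary form of the large-$q$ picture of Kotecký and Shlosman (1982).

*Proof.* (a) Deleting an edge changes $\ln Z$ by at most $\beta$. Tile the lattice with translates of $Q_m$. By regularity, only $o(|U_n|)$ sites of $U_n$ lie in tiles not contained in $U_n$. Deleting all edges except those inside complete tiles gives
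$$
|U_n|^{-1}\ln Z_{U_n}=m^{-2}\ln Z_{Q_m}+O(\beta/m)+o(1).
$$
Let $n\to\infty$ and then $m\to\infty$.

(b) The first two derivatives of $\ln Z_{Q_m}$ with respect to $\ln q$ are $\mathbb E\nu$ and $\operatorname{Var}\nu$. Also $m^{-2}\mathbb E\nu\to\kappa$. This gives convexity and, by bounded convergence, the integral formula.

Let $e$ join $x$ to a later neighbor in $U$. It is closed on $A_x$, so (R1) and (R3) give
$$
v\,\partial_v\phi_U(A_x)=\operatorname{Cov}(\mathbb 1_{A_x},|\omega|)\le\operatorname{Cov}(\mathbb 1_{A_x},\mathbb 1_{e\in\omega})\le-\phi_U(A_x)\frac v{q+v}.
$$
Hence $(q+v)\kappa$ is nonincreasing in $v$. Since $\kappa>0$, it follows that $\kappa$ is strictly decreasing.

(c) We have $Z_U(1)=e^{\beta|E(U)|}$, and the empty configuration gives $Z_U(q)\ge q^{|U|}$. Let $b_x$ count the open edges from $x$ to earlier neighbors. Then
$$
v^{|\omega|}q^{\nu(\omega)}=\prod_xv^{b_x}q^{\mathbb 1_{B_x}}.\tag{5}
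$$
Since $B_x$ implies $b_x=0$, summing over $\omega$ gives $Z_U\le\{q+(1+v)^h-1\}^{|U|}$.

(d) The lower bound follows from (c), monotonicity in $q$ and $q_c\le e^{h\beta}$. By (b), $\psi$ is increasing and $\psi(q)-\ln q$ is nonincreasing. It therefore suffices to prove the upper bound at $q=q_c$.

Call $x\in Q_m$ *first* if $B_x$ holds, *full* if $b_x=h$, and a *defect* otherwise. Since $v^h\le q_c$, each factor in (5) is at most $q_c$, and the factor at a defect is at most $q_c/v$.

If $x$ is full, then $x-\mathbf e_1$ is connected to the earlier site $x-\mathbf e_2$, so it is not first. Each defect-free stretch of a row thus consists of a run of full sites followed by a run of first sites. The types in a row with $j$ defects are specified by $2j+2$ run lengths with sum $m-j$. There are at most $\binom{2m+1}{2j+1}$ choices. The edges from a defect to earlier neighbors have at most $8$ states, and these data determine $\omega$. Hence
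$$
Z_{Q_m}(q_c)\le q_c^{m^2}\Big\{\sum_j\binom{2m+1}{2j+1}\Big(\frac8v\Big)^j\Big\}^m\le q_c^{m^2}\Big\{\sqrt{v/8}\,\big(1+\sqrt{8/v}\big)^{2m+1}\Big\}^m .
$$
Thus $\psi(q_c)\le\ln q_c+2\sqrt{8/v}$. ∎

### S2 Proof of Theorem 4.1

We combine a sign test with a polynomial net and a change of measure. The last two devices follow the coding approach to order estimation (Gassiat and Boucheron, 2003; Cerqueira and Leonardi, 2020). Write $P_{z,\Theta}$ for the law with density $f(\cdot\mid z;\Theta)$.

**Step 1. The prior mass of a surjection.** For a surjection $g$ with allocation $r$, let $\mathcal R_g=\{z:g(z_i)=z_i^*\text{ for all }i\}$. On $\mathcal R_g$, labels in different domains differ. Therefore
$$
p_{K,\beta}(\mathcal R_g)=Z_V(K,\beta)^{-1}\prod_kZ_{V_k}(r_k,\beta).
$$
This is a probability in the fuzzy Potts model of Maes and Vande Velde (1995). By Lemma S1(a), uniformly on $\mathcal B$,
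$$
n^{-1}\ln p_{K,\beta}(\mathcal R_g)\to-\sum_k\pi_k\{\psi(K,\beta)-\psi(r_k,\beta)\}.\tag{6}
$$
Since every $r_k<K$, the limit is strictly increasing in $\beta$ by Lemma S1(b). Put $W_K=\max_{g,\beta}p_{K,\beta}(\mathcal R_g)$. Then $n^{-1}\ln W_K\to\Psi_K$.

Give each label $a$ the true parameters of domain $g(a)$, and give surplus column clusters probability zero. Then $f(\mathbf X\mid z;\Theta)=f^*(\mathbf X)$ for all $z\in\mathcal R_g$. Hence
$$
e^{\ell_K}\ge W_Kf^*(\mathbf X).\tag{7}
$$

**Step 2. A sign test.** For four distinct spots, define
$$
\widehat T(i,i';u,u')=\frac1d\sum_j\operatorname{sgn}(x_{ij}-x_{i'j})\operatorname{sgn}(x_{uj}-x_{u'j}).
$$
Suppose that $z_i=z_u=a$ and $z_{i'}=z_{u'}=b$. Under $P_{z,\Theta}$ the summands are independent, with mean
$$
T_{ab}(\Theta)=\sum_l\rho_l\Big\{2\Phi\Big(\frac{\mu_{al}-\mu_{bl}}{\sqrt{\lambda_{al}+\lambda_{bl}}}\Big)-1\Big\}^2,
$$
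where $\Phi$ is the standard normal distribution function. The parameter bounds give $c\Delta_{ab}\le T_{ab}\le C\Delta_{ab}$.

Write $T^*_{kk'}=T_{kk'}(\Theta^*)$. It is zero for $k=k'$ and positive otherwise. Fix $0<\tau\le\frac14\min_{k\ne k'}T^*_{kk'}$. Let $\mathcal E$ be the event that $\max|x_{ij}|\le nd$ and
$$
|\widehat T(i,i';u,u')-T^*_{kk'}|\le\tau
$$
for all $k,k'$ and all distinct spots with $i,u\in V_k$ and $i',u'\in V_{k'}$. By Hoeffding's inequality and (C3), $\mathbb P(\mathcal E^c)\le2n^4e^{-\tau^2d/2}+o(1)\to0$.

Let $D(z)$ be the minimum of $\#\{i:g(z_i)\ne z_i^*\}$ over all maps $g:[K]\to[K_0]$. We claim that, for all large $n$ and every $z$ and $\Theta$,
$$
P_{z,\Theta}(\mathcal E)\le e^{-cdD(z)}.\tag{8}
$$
Assume $D(z)\ge1$, and let $n_{ak}$ count the spots of $V_k$ with label $a$. A minimizing $g$ sends each label to a domain in which it is most frequent. Thus there are $a$ and $k\ne k'=g(a)$ with $n_{ak'}\ge n_{ak}\ge D(z)/(KK_0)$.

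Choose $M=\lceil n_{ak}/2\rceil$ disjoint pairs $(i_s,i_s')\in V_k\times V_{k'}$, all with label $a$. Every domain has at least two spots, so unused spots $u\in V_k$ and $u'\in V_{k'}$ remain. Under $P_{z,\Theta}$, condition on $w$ and on rows $u$ and $u'$. The $Md$ summands of the statistics $\widehat T(i_s,i_s';u,u')$ are then independent uniform signs. On $\mathcal E$ their average is at least $\tau$. This has probability at most $e^{-\tau^2Md/2}$, which proves (8).

Next, uniformly on $\mathcal B$,
$$
\sum_{z:D(z)\ge1}p_{K,\beta}(z)e^{-cdD(z)}\le W_Ke^{-c'd}\tag{9}
$$
for some $c'>0$. Indeed, if $D(z)=D<\min_k|V_k|$, a minimizing $g$ is surjective. Changing $D$ labels then moves $z$ into $\mathcal R_g$ and changes its prior probability by a factor of at most $e^{2h\bar\beta D}$. Each image has at most $(nK)^D$ preimages. These terms contribute at most
$$
K_0^KW_K\sum_{D\ge1}\big(nKe^{2h\bar\beta-cd}\big)^D.
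$$
The remaining terms contribute at most $e^{-cd\min_k|V_k|}$, whereas $W_K\ge e^{-Cn}$. Now (9) follows from (C2) and (C3).

**Step 3. A change of measure.** Round $\Theta$ to a parameter $\Theta'$ as follows. Use a $1/n$-net of $\mathcal B$ for $\beta$, and grids of mesh $(nd)^{-3}$ for the means and variances. Take $\rho_l'$ proportional to $\lceil d\rho_l\rceil$. There are at most $(nd)^C$ possible values of $\Theta'$, and $\Theta'-\Theta\to0$ uniformly.

We have $\rho_l\le(1+L/d)\rho_l'$ and $|\partial_\beta\ln p_{K,\beta}|\le hn$. On $\mathcal E$, each normal log-density is $C(nd)^2$-Lipschitz in its parameters. Thus, on $\mathcal E$ and for every $z$,
$$
p_{K,\beta}(z)f(\mathbf X\mid z;\Theta)\le C\,p_{K,\beta'}(z)f(\mathbf X\mid z;\Theta').\tag{10}
$$
Summing over $z$ and the net, and integrating over $\mathcal E$, gives
$$
\mathbb E\big[\mathbb 1_{\mathcal E}\,e^{\ell_K}/f^*(\mathbf X)\big]\le C\sum_{\Theta'}\sum_zp_{K,\beta'}(z)P_{z,\Theta'}(\mathcal E).\tag{11}
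$$
The set $\{D=0\}$ is the union of the sets $\mathcal R_g$. By (8) and (9), the right side of (11) is therefore at most $(nd)^CW_K$. Markov's inequality and (7) give
$$
\ell_K=\ln f^*(\mathbf X)+\ln W_K+O_p(\ln(nd)).
$$
This proves (iv).

The bounds (8), (10) and (11) also hold for $K<K_0$. In that case $D(z)\ge\min_k|V_k|$ for every $z$. Hence
$$
\mathbb P\{\ell_K-\ln f^*(\mathbf X)\le-cnd\}\to1\qquad(K<K_0).\tag{12}
$$

**Step 4. The fitted labels.** Let $\widehat\Theta'$ be the rounded estimator. Bound the numerator of the fitted posterior by (10) and its denominator by (7). Integration against $f^*$ gives
$$
\mathbb P(\widehat z=z,\ \widehat\Theta'=\Theta',\ \mathcal E)\le CW_K^{-1}p_{K,\beta'}(z)P_{z,\Theta'}(\mathcal E).
$$
Call a set of pairs $(z,\Theta')$ *negligible* if, for each $\Theta'$, the sum of $p_{K,\beta'}(z)P_{z,\Theta'}(\mathcal E)$ over its members is at most $CW_Ke^{-c\min(n,d)}$. By (C3), $(\widehat z,\widehat\Theta')$ avoids a negligible set with probability tending to one. The following sets are negligible.

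1. *Pairs with $D(z)\ge1$.* This follows from (8) and (9).

2. *Pairs with $z\in\mathcal R_g$ in which some label $a$ occurs fewer than $c_0|V_{g(a)}|/2$ times, where $c_0=e^{-2h\bar\beta}/K$.* Condition the prior on $\mathcal R_g$. Each spot of $V_{g(a)}$ then has label $a$ with probability at least $c_0$, given all other labels. The count dominates a binomial variable, so the event has conditional probability at most $Ce^{-cn}$.

3. *Pairs with $z\in\mathcal R_g$, every label used at least twice, and $|T_{ab}(\Theta')-T^*_{g(a)g(b)}|>2\tau$ for some $a\ne b$.* Take two spots with label $a$ and two with label $b$. On $\mathcal E$, their statistic differs from its $P_{z,\Theta'}$-mean by more than $\tau$. Hence $P_{z,\Theta'}(\mathcal E)\le2e^{-\tau^2d/2}$.

4. *Pairs with $z\in\mathcal R_g$ where either $\beta'\le\bar\beta-\varepsilon$, for a fixed $\varepsilon>0$, or the allocation of $g$ is not optimal at $\bar\beta$.* By (6) and its strict monotonicity, $p_{K,\beta'}(\mathcal R_g)\le W_Ke^{-cn}$.

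Items 1 and 2 prove (i). Item 3 proves (ii), because $\tau$ can be arbitrarily small and $T_{ab}$ is comparable to $\Delta_{ab}$. Item 4 proves (iii). ∎

### S3 Proof of Theorem 4.2

Differentiating (1) gives
$$
q^2\,\partial_q^2\ln Z_U=\operatorname{Var}\nu-\mathbb E\nu .\tag{13}
$$
We first bound the right side in terms of the edge density $\eta$. We then bound $\eta$ by duality.

**Lemma S2.** *Let $q\ge1$ and $\beta>0$. Under $\phi_{Q_m}$,*
$$
\liminf_{m\to\infty}\frac{\operatorname{Var}\nu-\mathbb E\nu}{m^2}\ge\frac{\kappa^2\,\Gamma(\eta)}{1-\eta},\qquad\Gamma(\eta)=2\{h\eta-1+(1-\eta)^h\}-(1-\eta).
$$

*Proof.* Write $U=Q_m$ and $a_x=\phi_U(A_x)$. Let $\nu_x=\sum_{y\in U,\,y>x}\mathbb 1_{A_y}$. This decreasing function counts the components that contain a site later than $x$. Put $s_x=\mathbb E(\nu_x\mid A_x)-\mathbb E\nu_x$, which is nonnegative by (R1). Expanding the variance of $\sum_x\mathbb 1_{A_x}$ gives
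$$
\operatorname{Var}\nu-\mathbb E\nu=\sum_{x\in U}a_x(2s_x-a_x).\tag{14}
$$

Fix $x$ with all its neighbors in $U$. Let $\zeta$ be the set of open edges at $x$ under $\phi_U$. Independently, let $\omega'$ have law $\phi_{U\setminus\{x\}}$. We make two comparisons.

First, condition on $A_x$ and on the vertex set $\mathcal C$ of the component of $x$. The edges of $E(U\setminus\mathcal C)$ then have law $\phi_{U\setminus\mathcal C}$. No site of $\mathcal C$ is later than $x$, so closing the edges inside $\mathcal C$ does not change $\nu_x$. By (R2), $\phi_{U\setminus\mathcal C}$ is dominated by $\phi_{U\setminus\{x\}}$. Averaging over $\mathcal C$ gives
$$
\mathbb E(\nu_x\mid A_x)\ge\mathbb E\nu_x(\omega').
$$
Second, (R2) shows that $\phi_U$ dominates the law of $\omega'\cup\zeta$. Thus $\mathbb E\nu_x\le\mathbb E\nu_x(\omega'\cup\zeta)$. Together,
$$
s_x\ge\mathbb E\{\nu_x(\omega')-\nu_x(\omega'\cup\zeta)\}.\tag{15}
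$$

Let $y_1<\dots<y_N$ be the later neighbors joined to $x$ by $\zeta$. Their $\omega'$-components are all counted by $\nu_x$, and adding $\zeta$ merges them. If $y_j$ is first in its $\omega'$-component, that component contains none of $y_1,\dots,y_{j-1}$. Therefore
$$
\nu_x(\omega')-\nu_x(\omega'\cup\zeta)\ge\sum_{j=2}^N\mathbb 1_{B_{y_j}}(\omega').\tag{16}
$$

For a later neighbor $y$, let $\eta_{xy}=\phi_U(xy\text{ is open})$. The event $B_y$ forces $xy$ to be closed. By (R2),
$$
\phi_{U\setminus\{x\}}(B_y)\ge\phi_U(B_y\mid xy\text{ is closed})=\frac{\phi_U(B_y)}{1-\eta_{xy}}.
$$
By (R1), with $y$ ranging over the $h$ later neighbors,
$$
\mathbb E(N-1)_+=\mathbb EN-1+\mathbb P(N=0)\ge\sum_y\eta_{xy}-1+\prod_y(1-\eta_{xy}).
$$
Since $\zeta$ and $\omega'$ are independent, (15) and (16) yield
$$
s_x\ge\Big\{\sum_y\eta_{xy}-1+\prod_y(1-\eta_{xy})\Big\}\min_y\frac{\phi_U(B_y)}{1-\eta_{xy}}.
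$$
Far from the boundary, the right side tends to $\kappa\{h\eta-1+(1-\eta)^h\}/(1-\eta)$, and $a_x$ tends to $\kappa$. The sites within a fixed distance of the boundary number $O(m)$, and each contributes at least $-1$ to (14). The lemma follows. ∎

**Lemma S3.** *Let $1\le q<q_c(\beta)$. On the square lattice, $\eta>1/2$. On the triangular lattice,*
$$
3\eta-1\ge\frac v{3+v}(1-\eta)^3.\tag{17}
$$

*Proof.* Close $Q_m$ into a torus by adding $O(m)$ edges. For a configuration $\omega$ on the torus, let $\omega^\dagger$ consist of the dual edges that cross closed edges. Euler's formula on the torus gives
$$
\big|\nu(\omega^\dagger)-\nu(\omega)-|\omega|+m^2\big|\le1\tag{18}
$$
(see Beffara and Duminil-Copin, 2012, Section 1). Write $\operatorname{wt}$ for unnormalized weights.

*Square lattice.* The dual torus is isomorphic to the original, and $|\omega^\dagger|=2m^2-|\omega|$. Put $Y=m^2-|\omega|$. By (18), duality is a bijection with
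$$
\operatorname{wt}(\omega^\dagger)\ge q^{-1}(q_c/q)^{Y}\operatorname{wt}(\omega).\tag{19}
$$

*Triangular lattice.* We use the self-duality of Baxter et al. (1978). The $m^2$ upward triangles partition the edges. In each one, record only which corners are joined by its own open edges. There are five states: no corners joined, with weight $1$; one of three pairs joined, each with weight $v$; and all corners joined, with weight $3v^2+v^3=q_c$. Let $n_0$, $n_1$ and $n_+$ count triangles of these three kinds. A configuration of states has weight $q^\nu v^{n_1}q_c^{n_+}$.

Represent it by an edge set $\omega$ with exactly two open edges in each fully joined triangle. Then $|\omega|-m^2=n_+-n_0$, and every component of $\omega^\dagger$ contains the center of a downward triangle.

Each upward triangle borders three downward triangles. The dual edges through it join all three, two or none of their centers, according as it has zero, one or two open edges. A half-turn identifies these triples of centers with the original upward triangles. We thus obtain a bijection of state configurations that exchanges $n_0$ and $n_+$ and preserves $n_1$. By (18), inequality (19) holds for state configurations, with $Y=n_0-n_+$.

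*Passage to the limit.* On either lattice, summing (19) shows that $\{Y\ge\varepsilon m^2\}$ has torus probability at most $q(q/q_c)^{\varepsilon m^2}$. The measure $\phi_{Q_m}$ is the torus measure conditioned on the added edges being closed. By (R3), that event has probability at least $e^{-Cm}$. Since $|Y|\le m^2$, it follows that $\limsup m^{-2}\mathbb EY\le0$ under $\phi_{Q_m}$.

On the square lattice, this gives $\eta\ge1/2$ whenever $v^2>q$. For any edge $xy$, (R1) gives
$$
v\,\partial_v\eta_{xy}=\operatorname{Cov}(\mathbb 1_{xy\in\omega},|\omega|)\ge\eta_{xy}(1-\eta_{xy}).
$$
Hence $\eta/\{v(1-\eta)\}$ is nondecreasing in $v$. Comparison with a value $v'\in(\sqrt q,v)$ gives $\eta>1/2$.

On the triangular lattice, let $P_j$ be the limiting probability that an upward triangle has $j$ open edges. We have shown that $P_2+P_3\ge P_0$. The four edge patterns with at least two open edges give the same components, so $P_3=\frac v{3+v}(P_2+P_3)$. Thus
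$$
3\eta-1=(P_2+P_3-P_0)+P_3\ge\frac v{3+v}P_0.
$$
Finally, $P_0\ge(1-\eta)^3$ by (R1). ∎

**Completion of the proof.** Let $1\le q<q_c$. On the square lattice, $\Gamma(\eta)=(2\eta-1)(\eta+1)$, which is positive by Lemma S3.

On the triangular lattice, $\Gamma(\eta)=6\eta^2-2\eta^3+\eta-1$. This is increasing on $[0,1]$, and $\Gamma(0.351)>0.003$. The assumption $q_c\ge2$ means $v\ge\sqrt3-1$, so $v/(3+v)>0.196$. If $\eta\le0.351$, the left side of (17) would be at most $0.053$. Its right side would exceed $0.196\times0.649^3>0.0535$. Hence $\eta>0.351$, and again $\Gamma(\eta)>0$.

Put $\psi_m=m^{-2}\ln Z_{Q_m}$. By (13) and Lemma S2, $\psi_m''\ge-1$ and $\liminf_m\psi_m''>0$ at each point of $[1,q_c)$. For $1\le q_1<q_2\le q_c$,
$$
\psi_m(q_1)+\psi_m(q_2)-2\psi_m\Big(\frac{q_1+q_2}2\Big)=\int_{q_1}^{q_2}\min(u-q_1,q_2-u)\,\psi_m''(u)\,du .
$$
By Fatou's lemma, the limit is strictly positive. Since $\psi$ is continuous, it is strictly convex on $[1,q_c]$. ∎

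### S4 Proof of Theorem 4.3

(i) Consider the real simplex $\{r:r_k\ge1,\ \sum_kr_k=K\}$. All its coordinates lie in $[1,q_c]$, and $q_c\ge2$. By Theorem 4.2, the objective (3) is strictly convex on it, so every maximizer is a vertex. The vertices are integer points, and the $k$th has value
$$
\psi(1)+\pi_k\{\psi(K-K_0+1)-\psi(1)\}.\tag{20}
$$
The expression in braces is positive, so the optimal vertices are those of maximal area. The statement about $\widehat r$ follows from Theorem 4.1(iii).

(ii) Let $r$ be optimal. By Lemma S1(d), every limit point $y$ of $r/q_c$ maximizes
$$
J(y)=\sum_k\pi_k\max(\ln y_k,0)\quad\text{over }y_k\ge0,\ \sum_ky_k=t.
$$
The maximum is at least $G_t(S)\ge\pi_1\ln t>0$. Hence $S'=\{k:y_k>1\}$ is nonempty. By strict concavity of the logarithm, $J(y)\le G_t(S')$. Equality requires $y_k=t\pi_k/\pi_{S'}$ on $S'$ and $y_k=0$ elsewhere. Uniqueness of $S$ forces $S'=S$ and equality, which gives the limiting shares.

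If a domain outside $S$ were larger than one inside, exchanging their coordinates would increase $J$. Thus $S$ consists of the largest domains.

Finally, suppose that $k\notin S$ and $r_k\ge2$, and take $k'\in S$. Since $r_k=o(q_c)$, Theorem 4.2 and Lemma S1(d) give
$$
\psi(r_k)-\psi(r_k-1)\le\frac{\psi(q_c)-\psi(r_k)}{q_c-r_k}=o(1/q_c).
$$
Since $r_{k'}/q_c\to y_{k'}>1$, convexity in $\ln q$ and Lemma S1(d) give, for large $\beta$,
$$
\psi(r_{k'}+1)-\psi(r_{k'})\ge\ln\Big(1+\frac1{r_{k'}}\Big)\frac{\psi(r_{k'})-\psi(q_c)}{\ln(r_{k'}/q_c)}\ge\frac1{2tq_c}.
$$
Moving one cluster from $k$ to $k'$ then increases (3), a contradiction. ∎

### S5 Proof of Theorem 4.4

All free energies are evaluated at $\bar\beta$. Note that $-\Psi_{K_0}=\psi(K_0)-\psi(1)>0$.

(i) We first show that $\Psi_K<\Psi_{K_0}$ for $K_0<K\le\bar K$.

Suppose that $K\le q_c$. By (20), $\pi_1<1$ and Theorem 4.2,
$$
\Psi_K+\psi(K)-\psi(1)<\psi(K-K_0+1)-\psi(1)\le\psi(K)-\psi(K_0).
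$$
This is the required inequality.

Suppose that $K>q_c$. Then (4) gives $q_c\ge2(K_0-1)/(1-\pi_1)>K_0\ge2$. In any allocation, at most one $r_k$ exceeds $K/2$. Therefore
$$
\begin{aligned}
-\Psi_K&\ge(1-\pi_1)\{\psi(K)-\psi(K/2)\}\\
&\ge(1-\pi_1)\{\psi(q_c)-\psi(q_c/2)\}\\
&>(1-\pi_1)\,\frac{q_c}2\cdot\frac{\psi(K_0)-\psi(1)}{K_0-1}\ \ge\ -\Psi_{K_0}.
\end{aligned}
$$
The second line uses convexity in $\ln q$. The strict inequality uses Theorem 4.2 to compare the slopes over $[q_c/2,q_c]$ and $[1,K_0]$.

Combine this with Theorem 4.1(iv) and (12). With probability tending to one,
$$
\ell_K\le\ln f^*(\mathbf X)+\ln W_{K_0}-cn\qquad\text{for all }K\le\bar K,\ K\ne K_0 .
$$
Jensen's inequality gives $F_K\le\ell_K$ for every $K$. At $K_0$, take the true block parameters and the value of $\beta$ that attains $W_{K_0}$. Let $q_z$ be the point mass at $z^*$. Let $q_w$ be the posterior of $w$ given $(\mathbf X,z^*)$, which is a product distribution. This choice gives
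$$
\ell_{K_0}\ge F_{K_0}\ge\ln f^*(\mathbf X)+\ln W_{K_0}.
$$
Both criteria therefore select $K_0$.

(ii) By Lemma S1(c), $\psi(q)-\ln q\to0$ as $q\to\infty$. Allocations with $r/K\to\pi$ show that
$$
\liminf_{K\to\infty}\Psi_K\ge-H(\pi)>h\bar\beta-\psi(K_0)=\Psi_{K_0}.
$$
The conclusion follows from Theorem 4.1(iv). The first sufficient condition follows from $\psi(K_0)\ge\ln K_0$. The second follows because $\psi(K_0)>\psi(1)$ and $H(\pi)\to0$ as $\pi_1\to1$. ∎
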